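# A SQUARE ROOT LAW FOR THE SPARSITY PRESERVING REGULARIZATION OF INDEFINITE QUADRATIC PROGRAMS IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program (QP) with optimal control structure and an indefinite reduced Hessian must be modified before it can be convexified. We ask how large the modification has to be if it is to keep the Hessian block diagonal. We consider QPs whose only constraints are bounded, uniformly null controllable linear dynamics, and whose Hessian has norm at most $L$. If sparsity is ignored, a negative eigenvalue $-\lambda$ of the reduced Hessian costs one correction of size $\lambda$. We prove that with sparsity it costs, in the worst case, about $\sqrt{L/\lambda}$ such corrections. This holds in every unitarily invariant norm, with constants independent of the horizon and of the stage dimensions. For the trace norm we prove the underlying inequality on block tridiagonal matrices with its sharp constant. We also give a Riccati-type sweep with local backtracking that runs in linear time. For a chosen window size $m$, it modifies $O(m)$ stages per nonpositive eigenvalue, and its stagewise corrections obey the same law with each $\lambda$ raised to at least $L/m^2$. This floor is unavoidable for any method that modifies only $m$ stages.

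**Key words.** regularization, optimal control, SQP, block tridiagonal matrices, Lieb–Thirring inequalities

**AMS subject classifications.** 90C20, 49M15, 15A42, 47B36

## 1. Introduction.

Sequential quadratic programming (SQP) for an optimal control problem (OCP) produces QPs in which the Hessian has one diagonal block per stage and the stages are linked by linearized dynamics. Many fast solvers for these QPs need positive definite blocks, which the exact Hessian often fails to provide.

Verschueren, Zanon, Quirynen, and Diehl [16] showed that this obstacle can be removed whenever the reduced Hessian is positive definite. Their *convexification* moves quadratic cost from each stage to its predecessor until every block is positive definite, and the minimizer stays the same. Na and Anitescu [12] determined an admissible range for its parameter and bounded its output under uniform controllability.

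If the reduced Hessian is indefinite, moving cost is not enough and curvature must be added. For this case, [16, Algorithm 6] proposes a heuristic that raises the eigenvalues of a block when the backward recursion breaks down there. In the experiment of [16, Table 1], at most 9 of 100 stages are affected. This raises the question that we study: *how much curvature has to be added, and at how many stages, in terms of the negative spectrum of the reduced Hessian?*

The usual remedies do not answer it. A multiple of the identity, as in the inertia correction of IPOPT [17], can be optimal in the spectral norm. However, it changes every stage, so its trace grows with the horizon even for a single local defect. Removing the negative part of the reduced Hessian adds the least curvature, but generally gives a dense matrix. The modified Cholesky methods surveyed in [5] come with spectral norm bounds that grow with the dimension. Nearest sparse semidefinite matrices can be computed iteratively [15], but we know of no horizon independent estimate of their distance in terms of the negative eigenvalues.

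The closest mathematical results belong to spectral theory. Glaser, Grosse, and Martin [6] and Schmincke [13] proved that the negative eigenvalues $-\lambda_i$ of $-d^2/dx^2+V$ satisfy $-\int V\le4\sum_i\sqrt{\lambda_i}$. This is a *reverse Lieb–Thirring inequality*. A matrix version is given in [18], two-sided estimates in [1], and the forward inequality for Jacobi matrices in [8]. Damanik and Remling [4] obtain reverse inequalities by attaching to each eigenvalue an interval of length about $\lambda_i^{-1/2}$, an idea that we borrow. These reverse inequalities concern operators with a fixed kinetic term and estimate a given or effective potential. We need a correction that restores convexity, for a matrix whose couplings are arbitrary and may be singular.

Our main contribution is the worst-case size of this correction. Assume that the dynamics are bounded and uniformly null controllable (Assumption 2.4), that $\|H\|\le L$, and that the reduced Hessian has nonpositive eigenvalues $-\lambda_1,\dots,-\lambda_\nu$. Up to constants that depend only on Assumption 2.4, we show the following.

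(a) A correction of trace $\sum_i\sqrt{L\lambda_i}$ suffices. It rests on an inequality for block tridiagonal matrices, which we prove with the best constant.

(b) In every unitarily invariant norm, one correction is no larger than a diagonal matrix in which each $\lambda_i>0$ occurs $\lceil\sqrt{L/\lambda_i}\rceil$ times. For every prescribed negative spectrum, some QP needs this much.

(c) For a window size $m$ not exceeding the horizon, a linear time algorithm modifies at most $m\nu$ stages. The norms of its stage corrections satisfy (b) with $\lambda_i$ replaced by $\max\{\lambda_i,L/m^2\}$. Already for $\nu=1$, the term $L/m^2$ is necessary.

The paper is organized as follows. Section 2 states the problem and reduces it to block tridiagonal form. Section 3 treats the trace norm and section 4 all unitarily invariant norms. The algorithm is the subject of section 5. Section 6 contains the lower bounds, and section 7 concludes.

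## 2. Problem formulation.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 2.1** (QP with OCP structure). *With $w_k=(x_k,u_k)\in\mathbb R^{n_x+n_u}$ for $k<N$, $w_N=x_N$, and a symmetric matrix $H=\operatorname{diag}(H_0,\dots,H_N)$, we consider*

$$
\underset{w}{\text{minimize}}\quad \tfrac12w^\top Hw+h^\top w\qquad\text{subject to}\quad x_0=\bar x_0,\quad x_{k+1}=A_kx_k+B_ku_k,\quad 0\le k<N. \tag{1}
$$

Let $\mathcal V$ be the space of trajectories with $x_0=0$, and let the columns of $Z$ be an orthonormal basis of $\mathcal V$. Fix $L>0$ with $\|H\|\le L$. We denote by

$$
L\ge\lambda_1\ge\dots\ge\lambda_\nu\ge0
$$

the absolute values of the nonpositive eigenvalues of the reduced Hessian $Z^\top HZ$.

**Definition 2.2** (regularization). *A regularization is a matrix $\Delta=\operatorname{diag}(\Delta_0,\dots,\Delta_N)\succeq0$, partitioned like $H$, such that $Z^\top(H+\Delta)Z\succeq0$. It is strict if the last inequality is strict.*

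A strict regularization makes the following result applicable.

**Theorem 2.3** ([16, Theorems 3.6 and 3.10]). *If $Z^\top HZ\succ0$, there are symmetric matrices $\overline Q_0,\dots,\overline Q_N$ such that $H+U\succ0$, where the cost transfer $U=\operatorname{diag}(U_0,\dots,U_N)$ is given by $U_N=-\overline Q_N$ and*

$$
w_k^\top U_kw_k=(A_kx_k+B_ku_k)^\top\overline Q_{k+1}(A_kx_k+B_ku_k)-x_k^\top\overline Q_kx_k .
$$

*Replacing $H$ by $H+U$ does not change the minimizer of* (1).

Additional inequality constraints do not destroy the convexity obtained in this way. The results below can also be applied to $H+\gamma G_{\rm act}^\top G_{\rm act}$, the Hessian with penalized active constraints from [16, section 4], since it has the same block pattern.

**Assumption 2.4.** *The stages $0,\dots,N$ are split into consecutive segments $1,\dots,n$ of at most $q$ stages each, and there is $\beta\ge1$ such that:*

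(i) *$\|[A_k\ B_k]\|\le\beta$ for all $k$;*

(ii) *for each segment $j$ and each $x\in\mathbb R^{n_x}$, some piece of trajectory on that segment starts in $x$, has norm at most $\beta\|x\|$, and, if $j<n$, leads to the zero state at the first stage of segment $j+1$.*

Bounded, uniformly controllable dynamics satisfy this with $q$ and $\beta$ independent of $N$. The dynamics $x_{k+1}=u_k$ satisfy it with $q=\beta=1$.

Some condition of this kind is needed. Take $x_1=u_0$ and $x_{k+1}=x_k$ for $k\ge1$, with $w^\top Hw=\sum_{k=1}^{N-1}u_k^2-\sum_{k=1}^Nx_k^2$. Then $L=\nu=1$, but every regularization has trace at least $N$.

We measure size by a *symmetric norm* $\phi$, that is, a norm on finitely supported real sequences that is invariant under permutations and sign changes. For a matrix $X$, we write $\phi(X)$ for $\phi$ of its singular values. These are the unitarily invariant norms. We use their standard properties from [2]: $\phi$ is monotone, it does not increase when entries are averaged, and it does not increase when a matrix is replaced by its block diagonal part.

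The next lemma uses a deadbeat parametrization of $\mathcal V$, similar to that of [9]. Blocks of size zero are allowed.

**Lemma 2.5** (reduction). *Under Assumption 2.4, one can form a symmetric block tridiagonal matrix $M$ with $n$ diagonal blocks and the following properties.*

(a) *$\|M\|\le4\beta^4L$ and $\|M_{j,j+1}\|\le\beta^2L$.*

(b) *$M$ has exactly $\nu$ nonpositive eigenvalues. Their absolute values $\mu_1\ge\dots\ge\mu_\nu$ satisfy $\mu_i\le4\beta^4\lambda_i$.*

(c) *If $D\succeq0$ is block diagonal and $M+D\succeq0$, there is a regularization $\Delta$ with $\phi(\Delta)\le4q\beta^2\phi(D)$ for all symmetric norms.*

(d) *If $D=\operatorname{diag}(d_jI)\succeq0$ and $M+D\succ0$, then $\Delta_k=4\beta^2d_jI$, for $k$ in segment $j$, defines a strict regularization.*

*Proof.* Let $w^{(j)}$ collect the variables of segment $j$, and let $s_j$ be its first state. By (i), $s_{j+1}=E_jw^{(j)}$ for a matrix $E_j$ with $\|E_j\|\le\beta$. Let $C_jx$ be the piece of least norm in (ii). Then $C_j$ is linear, $\|C_j\|\le\beta$, and $E_jC_j=0$.

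Let $\mathcal V_j$ be the space of pieces on segment $j$ that start in zero. For $w\in\mathcal V$ put $v_j=w^{(j)}-C_js_j\in\mathcal V_j$. Then $s_{j+1}=E_jv_j$, so

$$
w^{(1)}=v_1,\qquad w^{(j)}=v_j+C_jE_{j-1}v_{j-1}\quad(j>1). \tag{2}
$$

Conversely, (2) defines a trajectory for any choice of the $v_j\in\mathcal V_j$. Hence it defines a bijection $T:\bigoplus_j\mathcal V_j\to\mathcal V$ with $\|T\|\le2\beta^2$.

Set $M=T^\top HT$, in orthonormal bases of the $\mathcal V_j$. Claim (a) follows from (2). Moreover, $T=Z\Theta$ with $\Theta$ invertible and $\|\Theta\|\le2\beta^2$. So (b) is Ostrowski's theorem on the eigenvalues of congruent matrices [7].

Let $\Phi_j$ map $w^{(j)}$ to the orthogonal projection of $w^{(j)}-C_js_j$ onto $\mathcal V_j$. Then $\|\Phi_j\|\le2\beta$, and $v_j=\Phi_jw^{(j)}$ for $w\in\mathcal V$. This gives (d).

A positive semidefinite matrix with at most $q$ diagonal blocks is bounded above by $q$ times its block diagonal part. Thus (c) holds when $\Delta$ is $q$ times the stagewise block diagonal part of $\operatorname{diag}(\Phi_j^\top D_j\Phi_j)$. ∎

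## 3. The least trace of a regularization.

For a symmetric block tridiagonal matrix $M$, define

$$
\tau(M):=\min\{\operatorname{tr}D\;:\;D\succeq0\text{ block diagonal},\ M+D\succeq0\}.
$$

We first consider matrices whose couplings all equal $-I$. Afterward we show that every dual feasible point of this minimization problem leads to a matrix of that kind.

### 3.1. A sum rule.

The following lemma is a discrete, matrix-valued counterpart of the inequality in [6, 13]. Its proof follows the method of sum rules for Jacobi matrices [10, 14]. We give it in full because we need this finite form.

**Lemma 3.1.** *Let $V_1,\dots,V_n$ be real symmetric $r\times r$ matrices, and let $S$ be the symmetric matrix with*

$$
f^\top Sf=\sum_{j=1}^{n-1}\|f_{j+1}-f_j\|^2+\sum_{j=1}^nf_j^\top V_jf_j . \tag{3}
$$

*If $\sigma_1\ge\sigma_2\ge\cdots$ are the absolute values of the negative eigenvalues of $S$, then*

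$$
-\sum_j\operatorname{tr}V_j\le\sum_i\big(\sigma_i+4\sqrt{\sigma_i}\big).
$$

*Proof.* Let $J_1$ and $J_n$ embed $\mathbb R^r$ as the first and last block, and let $\Pi=J_1J_1^\top+J_nJ_n^\top$. Define

$$
K(z)=S+(z+z^{-1}-2)I+(1-z)\Pi,\qquad p(z)=\det\big(zK(z)\big).
$$

Since $zK(z)=I+z(S-2I+\Pi)+z^2(I-\Pi)$, the function $p$ is a real polynomial with

$$
p(0)=1,\qquad p'(0)=\operatorname{tr}(S-2I+\Pi)=\sum_j\operatorname{tr}V_j . \tag{4}
$$

*Step 1: the unit circle.* Let $z=e^{i\theta}$ with $a:=|\sin\theta|>0$. Then $K=K(z)$ is a real symmetric matrix minus $i\sin\theta\,\Pi$.

If $Kf=J_ny$, the imaginary part of $f^*Kf=f_n^*y$ gives

$$
a\big(\|f_1\|^2+\|f_n\|^2\big)\le\|f_n\|\,\|y\|,\qquad\text{hence}\qquad\|f_1\|\le\frac{\|y\|}{2a}.
$$

For $y=0$ we get $f_1=0$. The off-diagonal blocks of $K$ are $-I$, so the rows of $Kf=0$ then give $f_2=\dots=f_n=0$. Thus $K$ is invertible, and $\|J_1^\top K^{-1}J_n\|\le1/(2a)$.

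Deleting the last block row and the first block column of $K$ leaves a block triangular matrix with diagonal blocks $-I$. By Jacobi's identity for complementary minors [7], $|\det(J_1^\top K^{-1}J_n)|=1/|\det K|$. Therefore

$$
|p(z)|\ge(2a)^r=|1-z^2|^r . \tag{5}
$$

*Step 2: the zeros in the disc.* For nonreal $z$ with $|z|<1$, the matrix $\operatorname{Im}K(z)=(\operatorname{Im}z)\,[(1-|z|^{-2})I-\Pi]$ is definite. So all zeros of $p$ in the open unit disc are real.

On $(0,1)$ we have $K'(z)=(1-z^{-2})I-\Pi\prec0$. The eigenvalues of $K(z)$, labeled as analytic functions of $z$, therefore have negative derivatives. They are positive for small $z$. Hence the number of zeros of $p$ in $(0,z]$, with multiplicity, equals the number of nonpositive eigenvalues of $K(z)$.

Write the zeros in $(0,1)$ as $e^{-\kappa_i}$ with $\kappa_1\ge\kappa_2\ge\cdots$. Since $K(z)\succeq S+(z+z^{-1}-2)I$, the matrix $S$ has at least as many negative eigenvalues as there are such zeros, and

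$$
2\cosh\kappa_i-2\le\sigma_i . \tag{6}
$$

*Step 3: integration.* Put $\langle g\rangle=\frac1\pi\int_0^{2\pi}g(e^{i\theta})(1+\cos\theta)\,d\theta$. The power series of the logarithm gives

$$
\big\langle\log|1-z/\zeta|\big\rangle=\begin{cases}-\operatorname{Re}\zeta^{-1},&|\zeta|\ge1,\\ -\zeta-2\log|\zeta|,&\zeta\text{ real},\ 0<|\zeta|<1.\end{cases}
$$

In particular $\langle\log|1-z^2|\rangle=0$, so $\langle\log|p|\rangle\ge0$ by (5).

Factor $p(z)=\prod_\zeta(1-z/\zeta)$ over its zeros. By (4), $-\sum_\zeta\zeta^{-1}=\sum_j\operatorname{tr}V_j$. It follows that

$$
0\le\sum_j\operatorname{tr}V_j+\sum_{|\zeta|<1}\big(\zeta^{-1}-\zeta-2\log|\zeta|\big).
$$

A zero $-e^{-\kappa}$ contributes $2\kappa-2\sinh\kappa\le0$. A zero $e^{-\kappa_i}$ contributes $2\kappa_i+2\sinh\kappa_i$. By (6), $\kappa_i\le\sqrt{\sigma_i}$ and $2\sinh\kappa_i\le\sqrt{\sigma_i^2+4\sigma_i}\le\sigma_i+2\sqrt{\sigma_i}$. This proves the claim. ∎

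### 3.2. The sharp inequality.

We now allow arbitrary couplings and arbitrary block sizes.

**Theorem 3.2** (square root law). *Let $M$ be real, symmetric, and block tridiagonal, with $\|M_{j,j+1}\|\le b$ for all $j$, where $b>0$. Let $\mu_1\ge\mu_2\ge\cdots$ be the absolute values of its nonpositive eigenvalues. Then*

$$
\sum_i\mu_i\ \le\ \tau(M)\ \le\ \sum_i\Big(\mu_i+4\sqrt{b\,\mu_i}\Big). \tag{7}
$$

*The constant $4$ cannot be lowered, even for $1\times1$ blocks and even if the term $\mu_i$ on the right is multiplied by an arbitrary constant.*

*Proof.* The lower bound follows from $D\succeq-M$ and $D\succeq0$. For the upper bound, scale so that $b=1$. The minimization problem is strictly feasible, so semidefinite duality gives

$$
\tau(M)=\max\{-\operatorname{tr}(MX)\;:\;X\succeq0,\ X_{jj}\preceq I\text{ for all }j\}.
$$

Take a feasible $X$ and write $X_{jk}=\Psi_j\Psi_k^\top$, where each $\Psi_j$ has $r$ columns. Then $\|\Psi_j\|\le1$ and

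$$
\operatorname{tr}(MX)=\sum_j\operatorname{tr}(\Psi_j^\top M_{jj}\Psi_j)+2\sum_j\operatorname{tr}(\Psi_j^\top M_{j,j+1}\Psi_{j+1}). \tag{8}
$$

Multiply $\Psi_2,\dots,\Psi_n$ in turn from the right by orthogonal matrices. By the polar decomposition, we can choose them so that

$$
\Psi_j^\top M_{j,j+1}\Psi_{j+1}=-P_j,\qquad 0\preceq P_j\preceq I .
$$

This leaves the first sum in (8) unchanged. Each trace in the second sum becomes minus the sum of the singular values of its matrix, so it does not increase.

With the new $\Psi_j$ and $P_0=P_n=0$, set $V_j=\Psi_j^\top M_{jj}\Psi_j-P_{j-1}-P_j$. We have shown that

$$
-\operatorname{tr}(MX)\le-\sum_j\operatorname{tr}V_j . \tag{9}
$$

Let $\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_n)$, and let $S$ be as in (3). For all $f$,

$$
(\Psi f)^\top M(\Psi f)=\sum_j(f_{j+1}-f_j)^\top P_j(f_{j+1}-f_j)+\sum_jf_j^\top V_jf_j\le f^\top Sf .
$$

There is an $i$-dimensional subspace on which $f^\top Sf\le-\sigma_i\|f\|^2$. On it, $\Psi$ is injective and $(\Psi f)^\top M(\Psi f)\le-\sigma_i\|\Psi f\|^2$, because $\|\Psi\|\le1$. The min-max principle gives $\sigma_i\le\mu_i$. Now (9) and Lemma 3.1 prove (7).

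For sharpness, take $M=S$ with $r=1$ and $V_j=-\epsilon$. Testing with the constant vector gives $\tau(M)=n\epsilon$. The eigenvalues of $M$ are $4\sin^2(\pi l/2n)-\epsilon$ for $0\le l<n$. Therefore, as $\epsilon\to0$,

$$
\lim_{n\to\infty}\frac1n\sum_i\sqrt{\mu_i}=\frac1\pi\int_0^\pi\big(\epsilon-4\sin^2\tfrac\theta2\big)_+^{1/2}d\theta=\frac\epsilon4\,(1+o(1)).
$$

Also $\sum_i\mu_i\le\sqrt\epsilon\sum_i\sqrt{\mu_i}$, so the linear term is negligible. ∎

For QP (1) we obtain a quantitative extension of Theorem 2.3 to indefinite reduced Hessians.

**Theorem 3.3.** *Under Assumption 2.4, there is a regularization with*

$$
\operatorname{tr}\Delta\le48\,q\beta^6\sum_{i=1}^\nu\sqrt{L\lambda_i}. \tag{10}
$$

*Moreover, for each $\epsilon>0$ there is a cost transfer $U$ such that the absolute values of the negative eigenvalues of all blocks $H_k+U_k$ sum to at most $\epsilon$ plus the right-hand side of* (10).

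*Proof.* Lemma 2.5 and Theorem 3.2 give

$$
\operatorname{tr}\Delta\le4q\beta^2\sum_i\big(4\beta^4\lambda_i+8\beta^3\sqrt{L\lambda_i}\big),
$$

and (10) follows from $\lambda_i\le L$ and $\beta\ge1$. For the second claim, apply Theorem 2.3 to $H+\Delta+\epsilon'I$ with a small $\epsilon'>0$. Then $H+U\succeq-(\Delta+\epsilon'I)$. ∎

### 3.3. A tutorial example.

Let $M$ be the matrix of the form $\sum_j(v_{j+1}-v_j)^2-\alpha v_c^2$, where $\alpha>0$ and $c$ is the middle index. Testing with the constant vector shows that $\tau(M)=\alpha$.

There is one negative eigenvalue. As $n\to\infty$, its absolute value tends to $\mu=\sqrt{4+\alpha^2}-2$. For $\alpha=0.02$ we get $\mu\approx10^{-4}$. A dense correction of trace about $10^{-4}$ suffices, the best diagonal correction has trace $0.02\approx2\sqrt\mu$, and the best multiple of the identity has trace about $10^{-4}\,n$.

## 4. Unitarily invariant norms.

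In the example, the eigenvector extends over about $\mu^{-1/2}$ stages. The following definition records this length for each eigenvalue.

**Definition 4.1** (stretched spectrum). *For a finite list $t=(t_i)$ in $[0,L]$, the list $t^\sharp$ contains each nonzero $t_i$ repeated $\lceil\sqrt{L/t_i}\,\rceil$ times.*

For $1\le p<\infty$, the number $\|t^\sharp\|_p^p$ lies between $\sqrt L\sum_it_i^{p-1/2}$ and twice this value.

In this section and the next, $M$ is the matrix of Lemma 2.5 and $\Lambda:=5\beta^4L$. Thus

$$
\|M\|<\Lambda,\qquad \mu_i/\Lambda\le\lambda_i/L . \tag{11}
$$

For an interval $I$ of block indices, $Y_I$ is the corresponding principal submatrix of $Y$, and $\mathbf 1_I$ is the orthogonal projector onto these blocks. All intervals are intersected with $[1,n]$. We call two intervals *separated* if at least one index lies strictly between them. Vectors supported on separated intervals are orthogonal and are not coupled by $M$.

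We need two lemmas. The first is the discrete form of the IMS localization formula [3].

**Lemma 4.2.** *Let $Y$ be $M$ plus a symmetric block diagonal matrix. Let $|\theta_{j+1}-\theta_j|\le\pi/(2m)$, and let $J$ contain $j$ and $j+1$ whenever $\theta_{j+1}\ne\theta_j$. With $v_j'=v_j\cos\theta_j$ and $v_j''=v_j\sin\theta_j$,*

$$
v^\top Yv\ge v'^\top Yv'+v''^\top Yv''-\frac{5\Lambda}{2m^2}\sum_{j\in J}\|v_j\|^2 .
$$

*Proof.* We have

$$
v^\top Yv-v'^\top Yv'-v''^\top Yv''=2\sum_j\big(1-\cos(\theta_{j+1}-\theta_j)\big)\,v_j^\top M_{j,j+1}v_{j+1}.
$$

Each nonzero term is at least $-\frac{\pi^2\Lambda}{8m^2}(\|v_j\|^2+\|v_{j+1}\|^2)$, and $\pi^2/4<5/2$. ∎

**Lemma 4.3.** *Let $t$ be a finite list in $[0,L]$, and put $n_h=\#\{i:t_i\ge4^{-h-2}L\}$ for $h\ge0$. Let $c_1$ be a positive integer and $c_2>0$. Suppose the nonzero entries of a finite nonnegative list $y$ can be sorted into levels $h=0,1,\dots$, where level $h$ has at most $c_12^hn_h$ entries, each at most $c_24^{-h}L$. Then $\phi(y)\le32c_1c_2\,\phi(t^\sharp)$ for all symmetric norms.*

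*Proof.* For $t_i>0$, let $h_i$ be the least $h\ge0$ with $t_i\ge4^{-h-2}L$. Then $4^{-h_i}L\le16t_i$ and $2^{h_i}\le\sqrt{L/t_i}$.

Distribute the entries of level $h$ among the $n_h$ indices with $h_i\le h$, at most $c_12^h$ to each. At level $h_i+g$, index $i$ receives at most $c_12^g\sqrt{L/t_i}$ entries, each at most $16c_24^{-g}t_i$. For fixed $g$, the entries received by all indices together are therefore dominated by $c_12^g$ copies of $16c_24^{-g}t^\sharp$. Their norm is at most $16c_1c_22^{-g}\phi(t^\sharp)$. Summing over $g\ge0$ proves the claim. ∎

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Under Assumption 2.4, there is a single regularization $\Delta$ such that*

$$
\phi(\Delta)\le Cq\beta^6\,\phi(\lambda^\sharp)\qquad\text{for every symmetric norm }\phi . \tag{12}
$$

*In particular, $\|\Delta\|\le Cq\beta^6\lambda_1$ and $\|\Delta\|_F^2\le2(Cq\beta^6)^2\sqrt L\sum_i\lambda_i^{3/2}$.*

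*Proof.* Let $n_h$ be as in Lemma 4.3 with $t=\lambda$, and put $a_h=4^{-h}\Lambda$. We construct block diagonal orthogonal projectors $P^{(h)}$ such that the matrices $Y^{(0)}=M$ and $Y^{(h+1)}=Y^{(h)}+a_hP^{(h)}$ satisfy

$$
Y^{(h)}\succeq-a_hI,\qquad\operatorname{rank}P^{(h)}\le20\cdot2^hn_h .
$$

The first inequality holds for $h=0$ by (11).

Given $Y=Y^{(h)}$, put $m=5\cdot2^h$ and $I_l=\{j:|j-lm|<m\}$. Let $\mathcal E_l$ be the spectral subspace of $Y_{I_l}$ for the eigenvalues below $-a_h/8$. The intervals with even $l$ are pairwise separated, and so are those with odd $l$. Since $Y\succeq M$, the min-max principle and (11) give $\sum_l\dim\mathcal E_l\le2n_h$.

Let the $j$th block of $P=P^{(h)}$ project onto the span of the $j$th blocks of all vectors in the spaces $\mathcal E_l$. Then $\operatorname{rank}P\le2m\cdot2n_h=20\cdot2^hn_h$. The range of $P$ contains each $\mathcal E_l$, and $Y\succeq-a_hI$. Hence

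$$
(Y+a_hP)_{I_l}\succeq-\tfrac18a_hI\qquad\text{for all }l .
$$

Apply Lemma 4.2 to $Y+a_hP$ with $\theta_j=\pi j/(2m)$. The vector $v'$ is supported on the even intervals and $v''$ on the odd ones. The error coefficient is $5\Lambda/(2m^2)=a_h/10$. Thus $Y^{(h+1)}\succeq-(\frac18+\frac1{10})a_hI\succeq-a_{h+1}I$, which completes the induction.

The series $D=\sum_ha_hP^{(h)}$ converges, and $M+D\succeq0$. Its tail from level $h$ on has norm at most $\frac43a_h$. By Weyl's inequality, at most $\sum_{g<h}\operatorname{rank}P^{(g)}$ eigenvalues of $D$ exceed $\frac43a_h$. The eigenvalues of $D$ therefore satisfy the hypothesis of Lemma 4.3 with $c_1=20$ and $c_2=\frac{20}3\beta^4$. Lemma 2.5(c) now gives (12). ∎

## 5. A linear time regularization algorithm.

The previous proof uses spectral decompositions on many scales. If multiples of the identity are acceptable at the modified stages, Cholesky factorizations suffice.

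Algorithm 1 eliminates the blocks of $M$ backward in time, as a Riccati recursion does. When a pivot fails to be positive definite, we speak of a *breakdown*. The algorithm then finds a window around this block on which a small shift is enough, shifts that window, and refactorizes it. We write $W(k,m)=[k-m,k+m]$.

> **Algorithm 1.** Regularization with local backtracking.
>
> **Input:** $M$, $\Lambda$, a power of two $\bar m\ge1$.
> **Output:** $D=\operatorname{diag}(d_jI)$.
>
> 1. Set $d:=0$ and $k:=n$.
> 2. While $k\ge1$, compute $R_k:=M_{kk}+d_kI-M_{k,k+1}R_{k+1}^{-1}M_{k+1,k}$, omitting the last term if $k=n$.
>    - If $R_k\succ0$, set $k:=k-1$.
>    - Otherwise:
>      - (a) Set $m:=1$. While $m<\bar m$ and $M_{W(k,2m)}+\frac{\Lambda}{4m^2}I\succ0$, double $m$.
>      - (b) Add $6\Lambda/m^2$ to $d_j$ for all $j\in W(k,m)$.
>      - (c) Set $k:=\min\{k+m,n\}$.

The value of $m$ at the end of step (a) is the *radius* of the breakdown.

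**Lemma 5.1.** *Algorithm 1 terminates with $M+D\succ0$. Its successive breakdowns $k_1,\dots,k_s$, with radii $m_1,\dots,m_s$, satisfy $k_{i+1}<k_i-m_i$ and $s\le2\nu$.*

*Proof.* We first record a gluing rule. Let $Y$ be as in Lemma 4.2 and let $a\le k$. Then

$$
Y_{[a,\,k+m-1]}\succ0\ \text{ and }\ Y_{[k+1,\,n]}\succ0\quad\Longrightarrow\quad\Big(Y+\frac{5\Lambda}{2m^2}\mathbf 1_{[k,\,k+m]}\Big)_{[a,n]}\succ0 . \tag{13}
$$

This is Lemma 4.2 with $\theta_j=0$ for $j\le k$, $\theta_j=\pi/2$ for $j\ge k+m$, and $\theta_j$ linear in between.

Consider a breakdown at $k$ with radius $m$. Let $D$ and $D^+$ be the corrections before and after step (b), and put $W=W(k,m)$. The pivots $R_{k+1},\dots,R_n$ are positive definite, so $(M+D)_{[k+1,n]}\succ0$. Also $M_W+\Lambda m^{-2}I\succ0$, by (11) if $m=1$ and by step (a) otherwise. By (13), the matrix

$$
Y:=M+D+\frac\Lambda{m^2}\mathbf 1_W+\frac{5\Lambda}{2m^2}\mathbf 1_{[k,\,k+m]}
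$$

is positive definite on $[k-m,n]$. Furthermore,

$$
M+D^+\succeq Y+\frac{5\Lambda}{2m^2}\mathbf 1_{[k-m,\,k]} . \tag{14}
$$

The pivots beyond $k+m$ are unaffected by step (b). Hence the next breakdown $k'$, if there is one, satisfies $k'<k-m$. This proves termination, and on termination all pivots of $M+D$ are positive definite.

Suppose that $M_{[k',k-1]}\succ0$. Since $Y\succeq M$, we can apply (13) to $Y$ with $k-m$ in place of $k$ and $a=k'$. By (14), $M+D^+$ is then positive definite on $[k',n]$, which contradicts the breakdown at $k'$.

So $M$ fails to be positive definite on each of the $s$ consecutive intervals

$$
[k_1,n],\quad[k_2,k_1-1],\quad\dots,\quad[k_s,k_{s-1}-1].
$$

Taking every second one gives $\lceil s/2\rceil$ separated intervals, and hence a subspace of that dimension on which $M$ is nonpositive. Thus $\lceil s/2\rceil\le\nu$. ∎

We can now state the main result of this section.

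**Theorem 5.2.** *Let Assumption 2.4 hold and let $\bar m\le N$ be a power of two. Define $\Delta$ from the output of Algorithm 1 as in Lemma 2.5(d), and put $\hat\lambda_i=\max\{\lambda_i,L/\bar m^2\}$ for $i\le\nu$. Then, in exact arithmetic, the following hold.*

(a) *$\Delta$ is a strict regularization, and $\Delta=0$ if $Z^\top HZ\succ0$.*

(b) *$\Delta$ is computed with $O(N)$ operations on matrices of order at most $q(n_x+n_u)$.*

(c) *At most $6q\bar m\nu$ of the blocks $\Delta_k$ are nonzero. Each $\Delta_k$ depends on $H$ only through the blocks $H_j$ with $j>k-(2\bar m+1)q$.*

(d) *With an absolute constant $C$, every symmetric norm satisfies*

$$
\phi\big(\|\Delta_0\|,\dots,\|\Delta_N\|\big)\le Cq\beta^6\,\phi(\hat\lambda^\sharp). \tag{15}
$$

*Proof.* Claim (a) follows from Lemmas 2.5 and 5.1.

For (b), forming $M$ and sweeping once take $O(n)$ operations. Each test in step (a) is a block tridiagonal Cholesky factorization. A breakdown of radius $m$ therefore costs $O(m)$ further operations, including the refactorization. Lemma 5.1 gives $\sum_im_i\le n+\bar m$.

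For (c), there are at most $2\nu$ windows, each with at most $3\bar m$ segments. The number $d_j$ is affected only by breakdowns at $k\ge j-\bar m$. These breakdowns and their radii are determined by the blocks of $M$ with indices at least $j-2\bar m$, and by (2) those blocks involve only segments with such indices.

For (d), let $n_h$ be as in Lemma 4.3 with $t=\hat\lambda$. Let $s_h$ count the breakdowns of radius $m=2^h$. We claim that $s_h\le4n_h$.

If $m=\bar m$, then $n_h=\nu$ and $s_h\le2\nu$. If $m<\bar m$, then at each such breakdown $k$ the test in step (a) failed, so $M_{W(k,2m)}$ has an eigenvalue at most $-\Lambda/(4m^2)$. These breakdowns are at least $m+1$ apart. Taking every fourth one gives $\lceil s_h/4\rceil$ separated windows $W(k,2m)$. Hence $M$ has at least that many eigenvalues at most $-\Lambda/(4m^2)$, and (11) proves the claim.

The shifted windows of radius $2^h$ thus cover at most $12\cdot2^hn_h$ indices, and no index lies in more than two of them. Assign $d_j\neq0$ to level $h$ if $2^h$ is the smallest radius of a shifted window that contains $j$. Then

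$$
d_j\le\sum_{g\ge h}2\cdot6\Lambda\,4^{-g}=16\Lambda\,4^{-h}.
$$

Lemma 4.3 applies with $c_1=12$ and $c_2=80\beta^4$. Finally, the list $(\|\Delta_k\|)$ consists of at most $q$ copies of each $4\beta^2d_j$. ∎

Two special cases of (15) are

$$
\max_k\|\Delta_k\|\le Cq\beta^6\max\Big\{\lambda_1,\frac L{\bar m^2}\Big\},\qquad\sum_k\|\Delta_k\|\le2Cq\beta^6\sum_{i=1}^\nu\Big(\sqrt{L\lambda_i}+\frac L{\bar m}\Big).
$$

The algorithm computes no eigenvalue of the reduced Hessian. Its output $H+\Delta$ can be passed directly to the convexification of Theorem 2.3.

**Remark 5.3.** Since each $\Delta_k$ is a multiple of the identity, passing from (15) to the Schatten $p$-norm of $\Delta$ costs a factor $(n_x+n_u)^{1/p}$. Theorems 3.3 and 4.4 have no such factor.

## 6. Lower bounds.

Both constructions in this section use the dynamics $x_{k+1}=u_k$, for which $q=\beta=1$. A trajectory in $\mathcal V$ is then determined by arbitrary states $x_1,\dots,x_N$, and $\|w\|^2=2\sum_{k\ge1}\|x_k\|^2$.

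### 6.1. The stretched spectrum is necessary.

We first show that (10) and (12) are optimal, up to constants, for each spectrum separately.

**Theorem 6.1.** *Let $L\ge\lambda_1\ge\dots\ge\lambda_\nu>0$ be arbitrary. There is a QP* (1) *with $n_x=n_u=q=\beta=1$ and $\|H\|\le L$ whose reduced Hessian has exactly the nonpositive eigenvalues $-\lambda_i$, and for which every regularization satisfies*

$$
\phi(\Delta)\ge\phi\big(\|\Delta_0\|,\dots,\|\Delta_N\|\big)\ge\tfrac12\,\phi(\lambda^\sharp)\qquad\text{for every symmetric norm }\phi .
$$

*Proof.* Let $\ell_i=\lfloor\sqrt{L/\lambda_i}\rfloor$ and $N=\sum_i\ell_i$. Split $\{1,\dots,N\}$ into consecutive groups $G_i$ of sizes $\ell_i$. Put $a_k=\lambda_i$ for $k\in G_i$, and $a_0=0$. Set $H_N=-a_N$ and, for $k<N$,

$$
w_k^\top H_kw_k=-a_kx_k^2-a_{k+1}u_k^2+\tfrac L2\,e_k(u_k-x_k)^2,
$$

where $e_k=1$ if $k$ and $k+1$ lie in the same group and $e_k=0$ otherwise. Then $\|H\|\le L$.

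The groups are uncoupled. Group $i$ contributes the eigenvalues $L\sin^2(\pi l/2\ell_i)-\lambda_i$, $0\le l<\ell_i$, to the reduced Hessian. For $\ell_i\ge2$ we have $\sin(\pi/2\ell_i)>1/\ell_i$. So only $l=0$ gives a nonpositive eigenvalue.

Let $\delta_k=\|\Delta_k\|$. The trajectory with $x_k=1$ on $G_i$ and $x_k=0$ elsewhere has $w^\top Hw=-2\lambda_i\ell_i$. Hence

$$
\sum_{k\in G_i}\tfrac12(\delta_{k-1}+\delta_k)\ge\lambda_i\ell_i .
$$

The list $\frac12(\delta_{k-1}+\delta_k)$ has norm at most $\phi(\delta)$, and averaging it over each group does not increase its norm. So $\phi(\delta)$ is at least the norm of the list in which each $\lambda_i$ occurs $\ell_i$ times. Since $2\ell_i\ge\lceil\sqrt{L/\lambda_i}\rceil$, this norm is at least $\frac12\phi(\lambda^\sharp)$. Finally, the $\delta_k$ are among the singular values of $\Delta$. ∎

### 6.2. Few stages and limited backtracking.

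One might hope to remove a very small negative eigenvalue by very small changes at a few well chosen stages. The next theorem rules this out. It shows that the floor $L/\bar m^2$ in Theorem 5.2 is forced by either of the two properties in part (c).

We say that a regularization rule has *lookahead $m$* if $\Delta_k$ depends on $H$ only through the blocks $H_j$ with $j>k-m$.

**Theorem 6.2.** *Let $m\ge1$ be an integer and let $L,\eta>0$. There is a QP* (1) *with $n_x=n_u=2$, $q=\beta=1$, $\|H\|\le L$, $\nu=1$, and $\lambda_1\le\eta$, such that*

$$
\|\Delta\|\ge\frac{L}{108\,m^2} \tag{16}
$$

*holds in each of the following cases:*

(a) *$\Delta$ is a regularization with at most $m$ nonzero blocks;*

(b) *$\Delta$ is a regularization produced by a deterministic rule with lookahead $m$ that returns zero whenever the reduced Hessian is positive definite.*

*Proof.* By scaling we may assume $L=3$. Put $N=6m$ and $\omega=N^{-2}$, and choose $\epsilon\in(0,1]$ with $\omega\epsilon^2\le\eta$. Write $x_k=(y_k,z_k)$, and let $u_{k,1}$ be the first component of $u_k$. Set $H_0=0$ and, for $1\le k\le N$,

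$$
w_k^\top H_kw_k=(u_{k,1}-y_k)^2+2\omega(\epsilon z_k-y_k)^2-\omega y_k^2,
$$

with the first term omitted for $k=N$. Then $\|H\|\le2+4\omega\le3$. On $\mathcal V$,

$$
w^\top Hw=\sum_{k=1}^{N-1}(y_{k+1}-y_k)^2-\omega\sum_{k=1}^Ny_k^2+2\omega\sum_{k=1}^N(\epsilon z_k-y_k)^2 . \tag{17}
$$

Use $y_k$ and $\epsilon z_k-y_k$ as coordinates. Since $4\sin^2(\pi/2N)>\omega$, the form (17) has one negative eigenvalue and no zero eigenvalue. The inequality $y_k^2\le2(\epsilon z_k-y_k)^2+2\epsilon^2z_k^2$ gives $w^\top Hw\ge-\omega\epsilon^2\|w\|^2$. Thus $\nu=1$ and $\lambda_1\le\eta$.

(a) Mark the index $k\ge1$ if $\Delta_k\ne0$ or $\Delta_{k-1}\ne0$. At most $2m$ indices are marked. Take $y_k=1$ for all $k\ge1$, with $z_k=0$ at marked indices and $z_k=1/\epsilon$ at the others.

In (17), a marked index contributes $\omega$ and an unmarked one contributes $-\omega$. So $w^\top Hw\le-2m\omega$. Each modified stage has $\|w_k\|^2\le2$, so $w^\top\Delta w\le2m\|\Delta\|$. Hence $\|\Delta\|\ge\omega=L/(108m^2)$.

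(b) Let $H'$ agree with $H$, except that $w_0^\top H_0'w_0=u_{0,1}^2$. Then $\|H'\|\le3$, and the term $y_1^2$ is added to (17). By the Cauchy–Schwarz inequality,

$$
\sum_{k=1}^Ny_k^2\le\frac{N(N+1)}2\Big(y_1^2+\sum_{k=1}^{N-1}(y_{k+1}-y_k)^2\Big).
$$

Since $\omega N(N+1)/2<1$, the reduced Hessian of $H'$ is positive definite. The rule therefore returns zero for $H'$. For $k\ge m$ it returns the same $\Delta_k$ for $H$ as for $H'$. So only $\Delta_0,\dots,\Delta_{m-1}$ can be nonzero, and (a) applies. ∎

**Remark 6.3.** Algorithm 6 of [16] has lookahead $1$. If its parameter $\delta$ is small enough, it adds no regularization to $H'$, by [12, Theorem 3.8]. On the QP above with $m=1$, it then adds a correction of norm at least $L/108$, however small $\lambda_1$ is. The cause is the absence of backtracking, so no other choice of local correction would avoid it.

## 7. Conclusions.

For bounded, uniformly null controllable dynamics, we determined the worst-case size of a sparsity preserving regularization, up to constants, in every unitarily invariant norm. Each negative eigenvalue $-\lambda$ of the reduced Hessian counts $\sqrt{L/\lambda}$ times, regardless of the horizon and of the stage dimensions. For block tridiagonal matrices and the trace norm, we obtained the best constant. A backward sweep with local backtracking attains the stagewise form of the bound in linear time, down to a floor set by its window size, and this floor cannot be avoided.

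The guarantees are optimal over all problems with a given negative spectrum. On an individual QP, a smaller regularization may exist. We have not optimized the constants in sections 4 and 5, nor tested the algorithm numerically. Its behavior inside an SQP method, and the sharp constants for norms other than the trace, remain to be studied.
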